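# On the spectrum of quantum trajectories of $N$-level angular momentum systems under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study all the eigenvalues $\lambda_0\ge\dots\ge\lambda_{N-1}$ of the state of a continuously measured $N$-level angular momentum system under feedback. For imperfect detection, we show that the state is positive definite as soon as the control has acted, and we deduce a conjecture of Liang, Amini and Mason. If the feedback is Lipschitz and has finite order at the initial state, we show that $\lambda_k$ appears at a rate $t^{w_k}$, where $w_k$ is given by an algebraic rule, and we obtain a limit law. For almost every pure initial state at which the feedback does not vanish, $w_k$ is the integer nearest to $\sqrt{3k-2}$ for $k\geq1$, whereas it equals $k$ without control. For feedback laws of power type, we then compute the decay rate of every eigenvalue along trajectories which converge exponentially to the target. If some level is far enough from the target, these rates depend on the power and are discontinuous at perfect efficiency.

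## 1 Introduction

The conditional state of a continuously observed quantum system solves a stochastic master equation [1, 5], whose solutions are known as quantum trajectories. A standard model in feedback control is an angular momentum which is measured along one axis and rotated about another. Its eigenstates were stabilized in [17, 12], and exponential stabilization was obtained in [9, 6, 10].

The target is a pure state, and the initial state often is too. Both then lie on the boundary of the state space, which consists of the singular density matrices. In [9], Liang, Amini and Mason proved that the rank of a trajectory cannot decrease. For imperfect detection and a non-degenerate feedback, they showed that a trajectory either reaches the interior in finite time or converges to the target within the boundary. They conjectured that it enters the interior immediately [9, Remark 6.6].

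Quantitative results mostly concern large times. Without control, the decay rates of the populations were computed by Benoist and Pellegrini [3]. Purification under perfect repeated measurements is studied in [2, 4]. In [11], the authors derive an evolution law for the determinant of a full-rank state. They also find the optimal decay rates of the moments of the impurity of a qubit, some of which are discontinuous at perfect efficiency.

We ask *at which rate each eigenvalue of the state appears when the trajectory leaves the boundary, and at which rate it disappears when the feedback brings the trajectory to the target.* To our knowledge, this question has not been considered before.

Our contribution has three parts. First, for imperfect detection and any continuous feedback, we determine the rank at all times (Theorem 4.2). This proves the conjecture.

Second, for imperfect detection and a Lipschitz feedback of finite order (Definition 5.1), we obtain the small-time behavior of every eigenvalue (Theorem 5.2). When the feedback does not vanish at the initial state, the exponents of $t$ are as follows, the lists stopping after $N$ terms (Theorems 5.3 and 5.4).

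| Initial state | Exponents $w_0,w_1,\dots$ |
|---|---|
| almost every pure state | $0,1,2,3,3,4,4,4,5,5,5,6,6,6,6,\dots$ |
| first or last eigenstate | $0,3,6,9,12,\dots$ |
| middle eigenstate ($N$ odd) | $0,3,4,6,7,9,10,\dots$ |

In particular, the smallest eigenvalue generically has an exponent close to $\sqrt{3N}$, instead of $N-1$ without control.

Third, for feedback laws of power type with power $\beta>1/2$, we compute the almost sure decay rates of all eigenvalues along exponentially converging trajectories (Theorem 6.3). For perfect detection and a full-rank initial state, these rates grow quadratically with the distance between a level and the target. For imperfect detection they grow only linearly beyond a distance of about $\beta$.

The small-time analysis adapts the idea of nilpotent approximation [13]. A classical analogue is the small-time behavior of the controllability Gramian of a linear system [15]. The large-time analysis uses an argument of Levinson type [8] and, as in [2], exterior powers.

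**Notations.** The eigenvalues of a Hermitian matrix $\Sigma$ are $\lambda_0(\Sigma)\ge\lambda_1(\Sigma)\ge\cdots$, and its range is $\operatorname{ran}\Sigma$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. In almost sure statements, constants may depend on the sample path.

## 2 System description

Let $N=2J+1\ge2$, and let $W_t$ be a standard Wiener process. As in [9], we consider
$$d\rho_t=F(\rho_t)\,dt+\sqrt\eta\,G(\rho_t)\,dW_t,\tag{1}$$
where

- $\rho_t$ belongs to the set $\mathcal S$ of $N\times N$ density matrices, and $\rho_0$ is deterministic;
- the coefficients are
$$F(\rho)=-i[\omega J_z+u_tJ_y,\rho]+M\big(J_z\rho J_z-\tfrac12J_z^2\rho-\tfrac12\rho J_z^2\big),$$
$$G(\rho)=\sqrt M\big(J_z\rho+\rho J_z-2\mathrm{Tr}(J_z\rho)\rho\big);$$
- $u_t=u(\rho_t)$, where $u:\mathcal S\to\mathbb R$ is continuous;
- in an orthonormal basis $e_0,\dots,e_{2J}$, and with $c_k=\frac12\sqrt{k(N-k)}$,
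$$J_ze_k=(J-k)e_k,\quad J_xe_k=c_ke_{k-1}+c_{k+1}e_{k+1},\quad J_ye_k=-ic_ke_{k-1}+ic_{k+1}e_{k+1};$$
- $M>0$, $\omega\ge0$, and $\eta\in(0,1]$ is the detection efficiency.

Our statements hold for any solution of (1). For $u\in\mathcal C^1$, the solution exists, is unique and is a Markov process [12]. We set $\boldsymbol\rho_n=e_ne_n^*$ and
$$\kappa=(1-\eta)M,\qquad g=\sqrt{\eta M},\qquad \mu=\tfrac12(1+\eta)M,\qquad K=-iJ_y .$$
Note that $[J_z,K]=-J_x$ and $[J_x,K]=J_z$. Given a target $\boldsymbol\rho_{\bar n}$, we write $P(\rho)=J-\bar n-\mathrm{Tr}(J_z\rho)$.

## 3 Basic tools

**Pathwise form of the equation.** Equation (1) is unchanged if $J_z$ is replaced by $L=J_z-\ell I$ with $\ell\in\mathbb R$. We take $\ell=0$ except in Section 6. We denote the diagonal entries of $L$ by $\ell_k$ and put
$$y_t=W_t+2g\int_0^t\mathrm{Tr}(L\rho_s)\,ds .$$
As in the robust form of classical filters [7], we remove the stochastic integral by an exponential factor. Define
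$$\xi_t=gy_t-i\omega t,\qquad E_t=e^{\xi_tL-\mu tL^2},\qquad \dot T_t=u_tE_t^{-1}KE_tT_t,\quad T_0=I,\tag{2}$$
$$A_t=E_tT_t,\qquad X_t=A_t^{-1}LA_t,\qquad \dot\sigma_t=\kappa X_t\sigma_tX_t^*,\quad\sigma_0=\rho_0.\tag{3}$$
Since $X_t=T_t^{-1}LT_t$, we have
$$\dot X_t=u_tA_t^{-1}[L,K]A_t.\tag{4}$$

**Lemma 3.1.** *Let $\tilde\rho_t=A_t\sigma_tA_t^*$. Almost surely, $\rho_t=\tilde\rho_t/\mathrm{Tr}\,\tilde\rho_t$ for all $t\ge0$.*

*Proof.* Itô's formula gives $dA=(u_tK-i\omega L-\frac M2L^2)A\,dt+gLA\,dy$. As $g^2+\kappa=M$, the process $\tilde\rho$ solves
$$d\tilde\rho=F(\tilde\rho)\,dt+g(L\tilde\rho+\tilde\rho L)\,dy .$$
We regard $u_t$ as a given bounded adapted process, so that this equation is linear and has a unique solution. It is also solved by $\mathcal N_t\rho_t$, where $d\mathcal N=2g\,\mathrm{Tr}(L\rho)\,\mathcal N\,dy$ and $\mathcal N_0=1$. $\square$

Formulas (2)–(3) make sense for any continuous path $y$ starting at $0$, any bounded measurable $u$ and any initial matrix $\tilde\rho_0\ge0$. We may also replace $K$ by any tridiagonal matrix with zero diagonal. We call $\tilde\rho_0\mapsto\tilde\rho_t$ the *linear flow* with these data. It can be restarted at a time $s$, with the data $y_{s+\cdot}-y_s$ and $u_{s+\cdot}$. By the next lemma, it preserves the order of Hermitian matrices.

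**Lemma 3.2.** *Let $X$ be a Lipschitz matrix-valued function, and let $\dot\sigma=\kappa X\sigma X^*$ with $\sigma_0\ge0$. Then $\sigma_s$ is non-decreasing. If $\kappa>0$, then $\operatorname{ran}\sigma_s$ is invariant under $X_s$ and $\dot X_s$ for almost every $s$.*

*Proof.* The first claim follows from the series
$$\sigma_t=\sum_{j\ge0}\kappa^j\int_{0<s_1<\dots<s_j<t}X_{s_j}\cdots X_{s_1}\sigma_0X_{s_1}^*\cdots X_{s_j}^*\,ds.\tag{5}$$
Hence, after finitely many times are removed, $\ker\sigma_s$ is constant on each remaining interval. On such an interval, $\psi\in\ker\sigma_s$ gives $\psi^*\dot\sigma_s\psi=0$, that is, $X_s^*\psi\in\ker\sigma_s$. The constant subspace $\operatorname{ran}\sigma_s$ is therefore invariant under $X_s$, and also under $\dot X_s$ wherever this derivative exists. $\square$

**Graded matrices.** For $\Sigma\ge0$ and $C$ invertible, the min-max principle gives
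$$\|C^{-1}\|^{-2}\lambda_k(\Sigma)\le\lambda_k(C\Sigma C^*)\le\|C\|^2\lambda_k(\Sigma).\tag{6}$$
Consider weights $w_0\le\dots\le w_{2J}$ and an orthonormal basis $(\varphi_k)$, and define $D_\epsilon\varphi_k=\epsilon^{w_k}\varphi_k$. We group indices of equal weight into blocks. Any $\Sigma>0$ has a unique factorization $\Sigma=U\Delta U^*$, where $\Delta$ is block diagonal and $U$ is block lower triangular with identity diagonal blocks. Let $\Lambda_0(\Sigma),\dots,\Lambda_{2J}(\Sigma)>0$ be the eigenvalues of $\Delta$, listed block by block, and decreasingly within each block. The following fact is classical, see e.g. [16].

**Lemma 3.3.** *If $\epsilon_n\downarrow0$ and $\Sigma_n\to\Sigma>0$, then $\epsilon_n^{-2w_k}\lambda_k(D_{\epsilon_n}\Sigma_nD_{\epsilon_n})\to\Lambda_k(\Sigma)$.*

*Proof.* The factors $U_n,\Delta_n$ of $\Sigma_n$ converge, so $D_{\epsilon_n}U_nD_{\epsilon_n}^{-1}\to I$. By (6), we may replace $\Sigma_n$ by $\Delta_n$, for which the claim is clear. $\square$

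## 4 Preliminary results

In this section, we determine the rank of the trajectory.

**Proposition 4.1.** *Let $\eta<1$ and $t>0$, and consider a linear flow. If $u=0$ almost everywhere on $[0,t]$, then $\operatorname{ran}\tilde\rho_t$ is the smallest $L$-invariant subspace containing $\operatorname{ran}\tilde\rho_0$. Otherwise, it is the smallest subspace containing $\operatorname{ran}\tilde\rho_0$ which is invariant under both $L$ and $K$.*

*Proof.* Let $V$ be the subspace in the statement. Let $\mathcal A$ be the unital algebra generated by $L$ in the first case, and by $L$ and $K$ in the second. For $s\le t$, the matrices $A_s$, $A_s^{-1}$ and $X_s$ belong to $\mathcal A$. Thus $A_tV=V$, and $\operatorname{ran}\sigma_t\subseteq V$ by (5).

Conversely, choose $s\in(0,t)$ at which (4) and the conclusion of Lemma 3.2 hold, with $u_s\ne0$ in the second case. The subspace $V'=A_s\operatorname{ran}\sigma_s$ is invariant under $L$. In the second case it is also invariant under $[L,K]$, and hence under $[L,[L,K]]=K$. So $V'$ is $\mathcal A$-invariant, and
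$$V'=A_s^{-1}V'=\operatorname{ran}\sigma_s\supseteq\operatorname{ran}\tilde\rho_0 .$$
It follows that $V\subseteq\operatorname{ran}\sigma_s\subseteq\operatorname{ran}\sigma_t$. $\square$

Every $L$-invariant subspace is spanned by some of the $e_k$, and $c_1,\dots,c_{2J}$ are non-zero. We obtain the following result.

**Theorem 4.2.** *Let $\eta\in(0,1)$ and $\tau=\inf\{t\ge0\,|\,u_t\ne0\}$. Almost surely,*
$$\ker\rho_t=\operatorname{Span}\{e_k\,|\,(\rho_0)_{k,k}=0\}\ \text{ for }0<t\le\tau,\qquad \rho_t>0\ \text{ for }t>\tau .$$

Up to time $\tau$, the solution has a well-known explicit form (see e.g. [14] for the qubit). Indeed, (2)–(3) give $\rho_t=\Psi(t,y_t)$, where $\Psi(t,x)\in\mathcal S$ is proportional to the matrix with entries
$$(\rho_0)_{j,k}\exp\Big(g(\ell_j+\ell_k)x-i\omega(\ell_j-\ell_k)t-\mu(\ell_j^2+\ell_k^2)t+\kappa\ell_j\ell_kt\Big).$$
Let $\widehat F$ be the drift of the Stratonovich form of (1). If $u(\rho_0)=0$, then
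$$\sqrt\eta\,G(\rho_0)=\partial_x\Psi(0,0),\qquad\widehat F(\rho_0)=\partial_t\Psi(0,0)+2g\,\mathrm{Tr}(J_z\rho_0)\,\partial_x\Psi(0,0).\tag{7}$$
Case (a) of the next corollary is the conjecture of [9, Remark 6.6].

**Corollary 4.3.** *Let $\eta\in(0,1)$ and $\rho_0\ne\boldsymbol\rho_{\bar n}$. Assume one of the following conditions.*

*(a) $u\in\mathcal C^1(\mathcal S\setminus\boldsymbol\rho_{\bar n})$, and the functions $u$, $\nabla u\cdot G$, $\nabla u\cdot\widehat F$ have no common zero $\rho\ne\boldsymbol\rho_{\bar n}$ with a vanishing diagonal entry.*

*(b) $u(\rho)=0$ implies $P(\rho)=0$.*

*Then almost surely $\rho_t>0$ for all $t>0$.*

*Proof.* By Theorem 4.2, we may assume that $\rho_0$ has a vanishing diagonal entry, and it suffices to show that $\tau=0$ almost surely. Suppose that $\mathbb P(\tau>0)>0$. Put $f=u\circ\Psi$ in case (a) and $f=P\circ\Psi$ in case (b). Then $f(t,y_t)=0$ for $t<\tau$.

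By Girsanov's theorem and the law of the iterated logarithm, $y_t/\sqrt t$ almost surely takes every real value at arbitrarily small times. Using the values $0$ and $1$, we see that $f$, $\partial_tf$ and $\partial_xf$ all vanish at the origin. In case (a), this contradicts the assumption, by (7). In case (b), $\partial_xf(0,0)$ is $-2g$ times the variance of $J_z$ in the state $\rho_0$. So $\rho_0$ is an eigenstate with $P(\rho_0)=0$, that is, $\rho_0=\boldsymbol\rho_{\bar n}$, which is excluded. $\square$

## 5 The spectrum at small times

Throughout this section, $\eta\in(0,1)$. We first prove a general result, and then compute the exponents for generic pure states and for eigenstates.

### 5.1 Exponents and limit law

**Definition 5.1.** The feedback has *order* $q\in[0,\infty)$ at $\rho_0$ if it is Lipschitz near $\rho_0$ and
$$u(\Psi(t,x))=\hat f(t,x)+o\big((\sqrt t+|x|)^q\big)\quad\text{as }(t,x)\to0,$$
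where $\hat f\not\equiv0$ is continuous on $\mathbb R_+\times\mathbb R$ and $\hat f(\epsilon^2t,\epsilon x)=\epsilon^q\hat f(t,x)$ for all $\epsilon>0$.

A Lipschitz feedback with $u(\rho_0)\ne0$ has order $0$. For a real-analytic feedback, Taylor's formula shows that either it has a finite order, or $u\circ\Psi\equiv0$ and the control never acts. The law $u=\alpha P^\beta$ of [9], with $\alpha>0$ and $\beta$ a positive integer, has order $\beta$ at each of its zeros other than the target.

Put $p=q+3$. We give the letter $J_z$ the weight $1$ and the letter $J_x$ the weight $p$. The weight of a word is the sum of the weights of its letters. Let $\mathcal U_w$ be the span of the matrices given by words of weight at most $w$, the empty word giving $I$. Define
$$V_w=\operatorname{Span}(\mathcal U_w\operatorname{ran}\rho_0),\qquad w_k=\min\{w\geq0\,|\,\dim V_w>k\},\quad k=0,\dots,2J.\tag{8}$$
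These numbers are finite, because $J_z$ and $J_x$ have no non-trivial common invariant subspace.

**Theorem 5.2.** *Let $\eta\in(0,1)$, and assume that the feedback has order $q$ at $\rho_0$. Then, for all $k$,*
$$\lim_{t\downarrow0}\frac{\log\lambda_k(\rho_t)}{\log t}=w_k\quad a.s.$$
*Moreover, as $t\downarrow0$, the vector $(t^{-w_k}\lambda_k(\rho_t))_k$ converges in law to $(\Lambda_k(\widehat\Sigma))_k$, where the random matrix $\widehat\Sigma$, defined in (14) below, is almost surely positive definite.*

*Proof.* We first rescale the equations, and then show that their limit is non-degenerate. The last two steps prove the two assertions.

**Step 1: rescaling.** Choose an orthonormal basis such that $V_w=\operatorname{Span}\{\varphi_k\,|\,w_k\le w\}$. Let $H_w=\operatorname{Span}\{\varphi_k\,|\,w_k=w\}$, and define $D_\epsilon$ as in Section 3. Since $J_zV_w\subseteq V_{w+1}$ and $J_xV_w\subseteq V_{w+p}$, the matrices
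$$J_z^\epsilon=\epsilon D_\epsilon^{-1}J_zD_\epsilon,\qquad J_x^\epsilon=\epsilon^pD_\epsilon^{-1}J_xD_\epsilon$$
have limits $\hat J_z$ and $\hat J_x$ as $\epsilon\to0$. On $H_w$, these limits are $J_z$ and $J_x$ followed by the orthogonal projections onto $H_{w+1}$ and $H_{w+p}$ respectively.

Let $\Omega$ be a word of weight $w$, and let $\psi\in H_0=\operatorname{ran}\rho_0$. The same word in $\hat J_z,\hat J_x$ maps $\psi$ to $\lim_{\epsilon\to0}\epsilon^wD_\epsilon^{-1}\Omega\psi$, which is the projection of $\Omega\psi$ onto $H_w$. These projections span $H_w$. Therefore
$$\mathbb C^N\text{ is the only subspace containing }H_0\text{ and invariant under }\hat J_z,\hat J_x.\tag{9}$$

Before rescaling (2), we remove the rotation. Let $\theta_t=\int_0^tu_s\,ds$ and $T_t=e^{\theta_tK}B_t$, and set
$$Z=e^{-\theta K}J_ze^{\theta K}=J_z\cos\theta-J_x\sin\theta,\qquad Y=e^{-\theta K}J_xe^{\theta K}=J_x\cos\theta+J_z\sin\theta .$$
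We apply the identity $e^{-C}Ke^C-K=\int_0^1e^{-rC}[K,C]e^{rC}dr$ to $C=\xi J_z-\mu tJ_z^2$. With $\Gamma=\xi Z-\mu tZ^2$, equations (2)–(3) become
$$\dot B=u\int_0^1e^{-r\Gamma}\big(\xi Y-\mu t(YZ+ZY)\big)e^{r\Gamma}dr\;B,\qquad X=B^{-1}ZB,\qquad\dot\sigma=\kappa X\sigma X^*.\tag{10}$$

For $s\in[0,1]$, put $y^\epsilon_s=\epsilon^{-1}y_{\epsilon^2s}$, $u^\epsilon_s=\epsilon^{-q}u_{\epsilon^2s}$ and
$$B_s^\epsilon=D_\epsilon^{-1}B_{\epsilon^2s}D_\epsilon,\qquad X^\epsilon_s=\epsilon D_\epsilon^{-1}X_{\epsilon^2s}D_\epsilon,\qquad\sigma^\epsilon_s=D_\epsilon^{-1}\sigma_{\epsilon^2s}D_\epsilon^{-1}.$$
Write $(x,v)=(y^\epsilon,u^\epsilon)$ and $\vartheta_s=\int_0^sv$, so that $\theta_{\epsilon^2s}=\epsilon^{p-1}\vartheta_s$. The rescaling multiplies the first equation of (10) by $\epsilon^{2+q+1-p}=1$. Hence the rescaled matrices solve (10) in the time $s$, with initial values $B^\epsilon_0=I$ and $\sigma_0^\epsilon=\rho_0$, after the substitutions
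$$\begin{aligned}&u\to v,&&Z\to J_z^\epsilon\cos(\epsilon^{p-1}\vartheta)-J_x^\epsilon\,\epsilon^{1-p}\sin(\epsilon^{p-1}\vartheta),\\&\xi\to gx-i\omega\epsilon s,\qquad&&Y\to J_x^\epsilon\cos(\epsilon^{p-1}\vartheta)+J_z^\epsilon\,\epsilon^{p-1}\sin(\epsilon^{p-1}\vartheta).\end{aligned}\tag{11}$$
For arbitrary $x,v\in C[0,1]$, these coefficients extend continuously to $\epsilon=0$, where they read
$$u=v,\qquad\xi=gx,\qquad Z=\hat J_z-\vartheta\hat J_x,\qquad Y=\hat J_x.\tag{12}$$
Let $\Sigma(\epsilon,x,v)$ be the value of $\sigma$ at $s=1$ for this system. By continuous dependence for linear differential equations, $\Sigma$ is continuous on $[0,1]\times C[0,1]^2$. The solutions are also bounded, uniformly in $\epsilon$ and $s$, when $(x,v)$ is bounded.

**Step 2: $\Sigma(0,x,v)>0$ whenever $v\not\equiv0$.** Let $\hat B,\hat X,\hat\sigma$ solve (10) with (12). Let $\mathfrak m$ be the span of the non-empty words in $\hat J_z,\hat J_x$. This algebra is nilpotent, since both letters raise the weight. We have $\hat B_s,\hat B_s^{-1}\in I+\mathfrak m$. Consequently,
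$$\hat X_s\in\hat J_z-\vartheta_s\hat J_x+\mathfrak m^2,\qquad\frac{d}{ds}\hat X_s\in-v_s\hat J_x+\mathfrak m^2 .$$
Choose $s$ with $v_s\ne0$ at which the conclusion of Lemma 3.2 holds. The subalgebra $\mathfrak a\subseteq\mathfrak m$ generated by these two matrices satisfies $\mathfrak m=\mathfrak a+\mathfrak m^2$. Thus $\mathfrak m^j\subseteq\mathfrak a+\mathfrak m^{j+1}$ for all $j\geq1$, and nilpotency gives $\mathfrak a=\mathfrak m$. So $\operatorname{ran}\hat\sigma_s$ is invariant under $\hat J_z$ and $\hat J_x$. It contains $H_0$, and (9) yields $\hat\sigma_1\ge\hat\sigma_s>0$.

**Step 3: convergence in law.** Let $r_t=\sqrt t+\sup_{s\le t}|y_s|$. Comparing (2)–(3) with the same equations for zero control, we get $\rho_t=\Psi(t,y_t)+O(\int_0^t|u_s|ds)$ as $t\to0$, on almost every path. Definition 5.1 then gives
$$\sup_{s\le t}|u_s-\hat f(s,y_s)|=o(r_t^q)+O\big(t\sup_{s\le t}|u_s|\big).$$
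It follows that, almost surely,
$$\sup_{s\le t}|u_s|=O(r_t^q),\qquad\sup_{s\le t}|u_s-\hat f(s,y_s)|=o(r_t^q).\tag{13}$$
The process $W^\epsilon_s=\epsilon^{-1}W_{\epsilon^2s}$ is a Wiener process, and $\|y^\epsilon-W^\epsilon\|_\infty\le2gJ\epsilon$. So $(y^\epsilon,u^\epsilon)$ converges in law to $(W,\hat f(\cdot,W))$, and $\sigma_1^\epsilon$ converges in law to
$$\widehat\Sigma:=\Sigma\big(0,W,\hat f(\cdot,W)\big).\tag{14}$$
Since $W_s/\sqrt s$ takes every real value on $(0,1]$, we have $\hat f(\cdot,W)\not\equiv0$ almost surely. Hence $\widehat\Sigma>0$ by Step 2.

Lemma 3.3 and Skorokhod's representation theorem now give the limit law for the eigenvalues of $\sigma_{\epsilon^2}=D_\epsilon\sigma_1^\epsilon D_\epsilon$. Finally, $A_t\to I$ and (6) imply $\lambda_k(\rho_t)=(1+o(1))\lambda_k(\sigma_t)$ almost surely.

**Step 4: almost sure exponents.** Take $\epsilon=r_t$. By (13), the inputs $y^\epsilon,u^\epsilon$ are bounded on $[0,t/\epsilon^2]\subseteq[0,1]$, uniformly for small $t$. Hence $\sigma_t\le CD_{r_t}^2$, and $\lambda_k(\sigma_t)\le Cr_t^{2w_k}$. By the law of the iterated logarithm, this is $t^{w_k+o(1)}$.

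For the lower bound, choose a compact set $\mathcal K\subset C[0,1]$ of positive Wiener measure on which $\hat f(\cdot,x)\not\equiv0$. The scaling map $W\mapsto W^{1/2}$ preserves the Wiener measure, and it is ergodic by Blumenthal's zero-one law. Almost surely, the integers $n$ with $W^{2^{-n}}\in\mathcal K$ therefore have a positive asymptotic density. In particular, the ratio of two consecutive such integers tends to $1$.

Along these integers, with $\epsilon=2^{-n}$, the pair $(y^\epsilon,u^\epsilon)$ approaches the compact set $\{(x,\hat f(\cdot,x))\,|\,x\in\mathcal K\}$. Step 2 and the continuity of $\Sigma$ give $\sigma_{4^{-n}}\ge cD^2_{2^{-n}}$ for some $c>0$ and all large such $n$. As $\sigma_t$ is non-decreasing, we conclude that $\lambda_k(\sigma_t)\ge t^{w_k+o(1)}$. $\square$

### 5.2 Generic pure states

Let $\rho_0=\psi\psi^*$, where $\psi$ has no zero coordinate. Without control, $\sigma_t=\sum_j(\kappa t)^jJ_z^j\rho_0J_z^j/j!$. The vectors $J_z^j\psi$, $j<N$, form a basis, so $\lambda_k(\rho_t)\asymp t^k$. A non-zero control, however small, changes these exponents.

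**Theorem 5.3.** *There is a proper algebraic subset of $\mathbb C^N$, depending only on $N$, with the following property. If the unit vector $\psi$ lies outside it, $\rho_0=\psi\psi^*$, and the feedback has order $0$ at $\rho_0$, then $w_k$ is the integer nearest to $\sqrt{3k-2}$ for $1\le k\le2J$.*

*Proof.* Here $p=3$. Fix an integer $w\ge0$, and put
$$n_k=\max\{w-3k+1,0\}\quad(k\ge0),\qquad n_{-k}=\max\{w-3k,0\}\quad(k\ge1).$$
Summing in each residue class of $w$ modulo $3$, we find
$$h(w):=\sum_{k\in\mathbb Z}n_k=1+\lceil w(w+1)/3\rceil .$$
We show that $\dim V_w=\min\{N,h(w)\}$ for generic $\psi$.

**Step 1: upper bound.** Give $J_y=-i[J_z,J_x]$ the weight $4$. Exchanging two adjacent letters in a word in $J_x,J_y,J_z$ produces, as a correction, a shorter word of no greater weight. The relation $J_y^2=J(J+1)I-J_x^2-J_z^2$ lowers the weight. By induction on the weight and then on the length, $\mathcal U_w$ is spanned by the matrices $J_y^bJ_x^aJ_z^c$ with $b\in\{0,1\}$ and $3a+4b+c\le w$. There are $h(w)$ of these.

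**Step 2: some elements of $\mathcal U_w$.** Let $Se_j=c_{j+1}e_{j+1}$, so that $J_x=S+S^*$ and $K=S-S^*$. Both $S^*S$ and $SS^*$ are quadratic polynomials in $J_z$, and for $k\geq1$,
$$S^{k+1}\pm S^{*(k+1)}=J_x(S^k\pm S^{*k})-(S^*S)S^{k-1}\mp(SS^*)S^{*(k-1)}.$$
By induction, $S^k+S^{*k}\in\mathcal U_{3k}$ and $S^k-S^{*k}\in\mathcal U_{3k+1}$. Set $O_0=I$ and, for $k\ge1$, set $O_k=S^k+S^{*k}$ and $O_{-k}=S^{*k}$. Then $J_z^dO_k\in\mathcal U_w$ whenever $0\le d<n_k$.

The coordinate $(O_k\psi)_j$ is a positive multiple of $\psi_{j-k}$ plus, if $k>0$, a multiple of $\psi_{j+k}$. Here coordinates with an index outside $\{0,\dots,2J\}$ are zero.

**Step 3: a non-zero minor.** Let $r=\min\{N,h(w)\}$. Choose integers $0\le n_k'\le n_k$ with sum $r$, whose support is an interval containing $0$. Consider the determinant formed by the coordinates $j=0,\dots,r-1$ of the $r$ vectors $J_z^dO_k\psi$, $0\leq d<n_k'$.

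We apply Laplace's expansion along the groups of columns with equal $k$. The determinant becomes a sum over the maps $j\mapsto k(j)$ which take each value $k$ exactly $n_k'$ times. The term of such a map is, up to sign, a product of non-zero Vandermonde determinants times $\prod_j(O_{k(j)}\psi)_j$.

Let $k^0$ be the unique non-decreasing map of this kind. Its increments are $0$ or $1$, and $k^0(0)\le0\le k^0(r-1)$. Hence $j-k^0(j)$ is non-decreasing and stays in $\{0,\dots,r-1\}$. We claim that the monomial $\prod_j\psi_{j-k^0(j)}$ occurs exactly once in the expansion.

Indeed, a term which uses a factor $\psi_{j+k(j)}$ with $k(j)>0$ has a strictly larger sum of indices. Among the other terms, the sum of squared indices $\sum_j(j-k(j))^2$ is strictly minimal at $k^0$, by the rearrangement inequality. This proves the claim, so the determinant is a non-zero polynomial in $\psi$.

Only finitely many $w$ matter. Outside the zero sets of the corresponding polynomials, and for $k\ge1$,
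$$w_k=\min\{w\,|\,h(w)>k\}=\min\{w\,|\,w(w+1)\ge3k-2\}.$$
This is the integer $w$ such that $(w-\frac12)^2<3k-2<(w+\frac12)^2$. $\square$

### 5.3 Eigenstates

**Theorem 5.4.** *Let $\eta\in(0,1)$ and $\rho_0=\boldsymbol\rho_m$. Assume that the feedback is Lipschitz near $\rho_0$, with $u_0=u(\rho_0)\ne0$. Then the exponents are the numbers*
$$3k\quad\big(0\le k\le\max\{m,2J-m\}\big)\qquad\text{and}\qquad3k+1\quad\big(1\le k\le\min\{m,2J-m\}\big).$$

*(i) If $m\in\{0,2J\}$, then for all $k$, in probability as $t\downarrow0$,*
$$\frac{\lambda_k(\rho_t)}{t^{3k}}\to\frac{(2J)!}{(2J-k)!}\Big(\frac{\kappa u_0^2}{12}\Big)^k.$$

*(ii) If $0<m<2J$, then $t^{-3}\lambda_1(\rho_t)\to\kappa u_0^2(c_m^2+c_{m+1}^2)/3$ in probability. Moreover, with $Q_s=\int_0^sW_r\,dr$, we have in law*
$$\frac{\lambda_2(\rho_t)}{t^4}\to\frac{4\kappa u_0^2c_m^2c_{m+1}^2}{c_m^2+c_{m+1}^2}\Big(\frac\kappa{12}+\eta M\,\Xi\Big),\qquad\Xi=\int_0^1Q_s^2\,ds-3\Big(\int_0^1sQ_s\,ds\Big)^2.$$

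*Proof.* Let $\mathcal E_k=\operatorname{Span}\{e_j\,|\,|j-m|\le k\}$. A word with at most $k$ letters $J_x$ maps $e_m$ into $\mathcal E_k$. The vector $J_x^ke_m$ has non-zero components on those of $e_{m\pm k}$ which exist, and $J_z$ separates these components. By induction on $k\ge1$,
$$V_{3k}=\mathcal E_{k-1}+\mathbb CJ_x^ke_m,\qquad V_{3k+1}=V_{3k+2}=\mathcal E_k .$$
This gives the exponents. We now compute $\widehat\Sigma$ from (10) and (12), with $v\equiv u_0$ and $x=W$.

(i) Take $m=0$, the other case being symmetric. With $\varphi_k=e_k$, we have $\hat J_z=0$ and $\hat J_x=S$. So $\hat X_s=-u_0sS$, and (5) gives the diagonal matrix
$$\widehat\Sigma=\sum_k\frac{(\kappa u_0^2/3)^k}{k!}\,c_1^2\cdots c_k^2\,\boldsymbol\rho_k .$$
It remains to note that $c_1^2\cdots c_k^2=4^{-k}k!\,(2J)!/(2J-k)!$.

(ii) Let $a=(c_m^2+c_{m+1}^2)^{1/2}$ and $b=2c_mc_{m+1}/a^2$. We take
$$\varphi_0=e_m,\qquad\varphi_1=J_xe_m/a,\qquad\varphi_2=(c_{m+1}e_{m-1}-c_me_{m+1})/a .$$
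The matrices $\hat J_z,\hat J_x$ are lower triangular in the basis $(\varphi_k)$, so we may compress the system to $V_4=\operatorname{Span}\{\varphi_0,\varphi_1,\varphi_2\}$. There, $\hat J_x=a\varphi_1\varphi_0^*$, $\hat J_z=b\varphi_2\varphi_1^*$ and $\mathfrak m^3=0$. Since $\hat B_s\in I+u_0gQ_s\hat J_x+\mathfrak m^2$, we obtain
$$\hat X_s=\hat J_z-u_0s\hat J_x+u_0gQ_s\hat J_z\hat J_x .$$
Thus $\hat X_s\varphi_0=u_0a(-s\varphi_1+bgQ_s\varphi_2)$ and $\hat X_{s_2}\hat X_{s_1}\varphi_0=-u_0abs_1\varphi_2$. By (5), the compression of $\widehat\Sigma$ is the direct sum of $1$ and
$$\kappa u_0^2a^2\begin{pmatrix}1/3&-bg\int_0^1sQ_s\,ds\\-bg\int_0^1sQ_s\,ds&b^2\big(\kappa/12+g^2\int_0^1Q_s^2\,ds\big)\end{pmatrix}.$$
The first entry of this matrix is $\Lambda_1$, and its Schur complement is $\Lambda_2$. $\square$

## 6 The spectrum under stabilizing feedback

In this section, we fix a target $\boldsymbol\rho_{\bar n}$ and take $L=J_z-(J-\bar n)I$. Thus $\ell_k=\bar n-k$ and $P(\rho)=-\mathrm{Tr}(L\rho)$. We first prove two deterministic estimates, and then apply them to the closed-loop system.

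### 6.1 Estimates on the linear flow

Here $K=-iJ_y$. Set
$$x_k(t)=\sqrt{(\tilde\rho_t)_{k,k}},\qquad\zeta_k(t)=e^{g\ell_ky_t-g^2\ell_k^2t},\qquad b_k(\nu)=\sum_{j=1}^{|\ell_k|}\min\{(2j-1)g^2,\nu\}.$$
For $\nu>0$, we have $b_k(\nu)\le g^2\ell_k^2$ and $|b_k(\nu)-b_{k\pm1}(\nu)|\le\nu$. We call the level $k$ *inner* if $(2|\ell_k|-1)g^2<\nu$. In that case $b_k(\nu)=g^2\ell_k^2$. The target level is always inner. If $j$ is the inner level nearest to $k$, then
$$b_k(\nu)=g^2\ell_j^2+\nu|k-j|.\tag{15}$$

The first lemma says that the inner populations behave as they do without control.

**Lemma 6.1.** *Assume that $y_t=o(t)$, that $\limsup_{t\to\infty}t^{-1}\log|u_t|\le-\nu<0$, and that $\tilde\rho_t>0$ for large $t$. Then $\limsup_{t\to\infty}t^{-1}\log x_k(t)\le-b_k(\nu)$ for every $k$. If $k$ is inner, then $x_k(t)\asymp\zeta_k(t)$ for large $t$.*

*Proof.* From (2)–(3) and $2\mu-\kappa=2g^2$, we get
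$$\frac d{dt}\frac{x_k^2}{\zeta_k^2}=\frac{2u\,\mathrm{Re}(K\tilde\rho)_{k,k}}{\zeta_k^2}.$$
Since $|\tilde\rho_{j,k}|\le x_jx_k$ and $c_k+c_{k+1}\le N$, it follows that
$$\Big|\frac{x_k(t)}{\zeta_k(t)}-\frac{x_k(t_0)}{\zeta_k(t_0)}\Big|\le N\int_{t_0}^t\frac{|u_s|}{\zeta_k(s)}\max_{|j-k|=1}x_j(s)\,ds.\tag{16}$$

Take $\nu'\in(0,\nu)$ with the same inner levels as $\nu$. Put $b'_k=b_k(\nu')$ and $\delta=(\nu-\nu')/3$. Choose $t_0$ so large that $\tilde\rho_{t_0}>0$ and, for all $k$ and all $t\ge s\ge t_0$,
$$\Big|\log\frac{\zeta_k(t)}{\zeta_k(s)}+g^2\ell_k^2(t-s)\Big|\le\delta t,\qquad N\int_{t_0}^\infty|u_r|e^{(\nu'+2\delta)r}dr\le\frac14 .$$
Restart the flow at $t_0$ from an arbitrary density matrix. For this solution, let
$$\mathcal M(t)=\max_k\sup_{t_0\le s\le t}x_k(s)e^{b_k'(s-t_0)-\delta s}.$$
Inequality (16) gives
$$\begin{aligned}x_k(t)&\le e^{-b_k'(t-t_0)+\delta t}+N\mathcal M(t)\int_{t_0}^te^{-b_k'(t-s)+\delta t}\,|u_s|\,e^{-(b_k'-\nu')(s-t_0)+\delta s}ds\\&\le e^{-b_k'(t-t_0)+\delta t}\big(1+\mathcal M(t)/4\big).\end{aligned}$$
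Hence $\mathcal M\le4/3$. Letting $\nu'\uparrow\nu$ proves the first assertion.

If $k$ is inner, then $b_k'=g^2\ell_k^2$, and inserting the bound on $\mathcal M$ in (16) yields
$$\Big|x_k(t)\frac{\zeta_k(t_0)}{\zeta_k(t)}-x_k(t_0)\Big|\le\frac{4N}3\int_{t_0}^\infty|u_s|e^{(\nu'+2\delta)s}ds\le\frac13 .$$
So $x_k=O(\zeta_k)$ for every solution, and $x_k\asymp\zeta_k$ for the solution restarted from $\boldsymbol\rho_k$. The given solution dominates a positive multiple of the latter, because $\tilde\rho_{t_0}>0$. $\square$

The second lemma is where imperfect detection enters. It shows that a small control feeds the eigenvalues as well as the populations.

**Lemma 6.2.** *Let $\eta<1$ and $R\ge1$, and let $\mathcal K\subset C[0,1]$ be compact. There is $c>0$ with the following property. If $y\in\mathcal K$, $h\in(0,1]$, and $u$ is continuous with $h\le|u|\le Rh$ on $[0,1]$, then for every $\tilde\rho_0\geq0$,*
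$$\tilde\rho_1\ge c\,\mathrm{diag}(a_0^2,\dots,a_{2J}^2),\qquad a_k=\max_jh^{|k-j|}x_j(0).$$

*Proof.* We may assume $\tilde\rho_0\ne0$, so that $D=\mathrm{diag}(a_k)$ is invertible. Then $\rho'_t=D^{-1}\tilde\rho_tD^{-1}$ is the linear flow with control $u/h$ and with $K'=hD^{-1}KD$ in place of $K$. Since $ha_k\le a_{k\pm1}$, the entries of $K'$ are bounded in modulus by those of $K$. The diagonal entries of $\rho_0'$ are at most $1$.

Suppose that $j$ attains the maximum defining $a_k$, and let $l$ lie between $j$ and $k$. Then $a_l\ge h^{|l-j|}x_j(0)$ and $a_k\ge h^{|k-l|}a_l$, so $a_l=h^{|l-j|}x_j(0)$. The pair $(K',\rho_0')$ therefore has the following closed property.

> (∗) For each $k$ there is $j$ such that $(\rho_0')_{j,j}=1$ and $K'_{l',l}=K_{l',l}$ for every step $l\to l'$ of the path from $j$ to $k$.

If the lemma fails, there is a sequence of data for which $\lambda_{2J}(\rho_1')\to0$. Along a subsequence, $K'$, $\rho_0'$ and $y$ converge, and $u/h$ has a fixed sign and converges weakly-$*$ in $L^\infty$. Its limit is non-zero almost everywhere. By the Arzelà–Ascoli theorem and uniqueness, the solutions $T$ of (2) converge uniformly to the solution for the limiting data. The same then holds for $X$ and $\sigma$. So the limiting flow is singular at time $1$.

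On the other hand, by Proposition 4.1, its range at time $1$ is a coordinate subspace which contains $\operatorname{ran}\rho_0'$ and is invariant under $K'$. By (∗), this subspace contains every $e_k$, a contradiction. $\square$

### 6.2 Decay rates of all eigenvalues

We say that the feedback is of *power type* $\beta$ if there are constants $C_1,C_2>0$ such that
$$C_1|P(\rho)|^\beta\le|u(\rho)|\le C_2(1-\rho_{\bar n,\bar n})^\beta\qquad\text{for all }\rho\in\mathcal S.\tag{17}$$
Let $d_0\le\dots\le d_{2J}$ be the numbers $|j-\bar n|$, $0\le j\le2J$, arranged in increasing order. Let $\Omega_{\exp}$ be the event
$$\limsup_{t\to\infty}\frac1t\log\big(1-(\rho_t)_{\bar n,\bar n}\big)<0 .$$

**Theorem 6.3.** *Assume (17) with $\beta>1/2$. Almost surely on $\Omega_{\exp}$, the following holds for every $k$.*

*(i) If $\eta\in(0,1)$ and $\rho_0\ne\boldsymbol\rho_{\bar n}$, then*
$$\lim_{t\to\infty}\frac1t\log\lambda_k(\rho_t)=-2\eta M\sum_{j=1}^{d_k}\min\{2j-1,2\beta\}.$$

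*(ii) If $\eta=1$ and $\rho_0>0$, then*
$$\lim_{t\to\infty}\frac1t\log\lambda_k(\rho_t)=-2Md_k^2 .$$

*Proof.* On $\Omega_{\exp}$, both $P(\rho_t)$ and $u_t$ decay exponentially. Hence $y-W$ is bounded and $y_t=o(t)$. The first three steps prove (i), and the fourth proves (ii).

**Step 1: upper bounds.** By Corollary 4.3(b), $\rho_t>0$ for $t>0$, so Lemma 6.1 applies. The level $\bar n$ is inner, $\zeta_{\bar n}=1$ and $(\rho_t)_{\bar n,\bar n}\to1$. Therefore $\mathrm{Tr}\,\tilde\rho_t\asymp1$.

Denote by $-2\chi$ the upper limit which defines $\Omega_{\exp}$. If $\chi<g^2$, then Lemma 6.1 with $\nu=2\beta\chi$ gives $\chi\ge\min\{g^2,2\beta\chi\}>\chi$, which is absurd. So $\chi\ge g^2$, and from now on we apply Lemma 6.1 with $\nu=2\beta g^2$.

Since $\rho\le N\,\mathrm{diag}(\rho_{0,0},\dots,\rho_{2J,2J})$ on $\mathcal S$, we see that $\limsup t^{-1}\log\lambda_k(\rho_t)$ is at most the value in (i). These values add up to $-2\sum_kb_k(\nu)$. It is thus enough to prove that
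$$\liminf_{t\to\infty}\frac1t\log\det\tilde\rho_t\ge-2\sum_kb_k(\nu).\tag{18}$$

**Step 2: intervals on which the control has a definite size.** The neighbors of $\bar n$ are inner, since $\beta>1/2$, and the more distant levels satisfy $b_k(\nu)>g^2$. Put
$$\pi_t=\max_{|\ell_k|=1}\zeta_k(t)^2=e^{-2g^2t+o(t)} .$$
By Lemma 6.1, the more distant populations are $o(\pi_t)$, and $1-(\rho_t)_{\bar n,\bar n}\asymp\pi_t$. If $\bar n$ has two neighbors, their populations enter $P$ with opposite signs, and their ratio is $\asymp e^{4gy_t}$. In all cases, $|P(\rho_t)|\asymp\pi_t$ as soon as $t$ and $|y_t|$ are large enough.

Fix a compact set $\mathcal K_0\subset C[0,1]$ of positive Wiener measure. Given $R_0$, call an integer $n$ *good* if $W_{n+\cdot}-W_n\in\mathcal K_0$ and $|W_n|\ge R_0$. By the law of large numbers, the first condition holds on a set of positive asymptotic density. The second holds on a set of density one, by Kronecker's lemma, because $\sum_nn^{-1}\mathbb P(|W_n|<R_0)<\infty$. Almost surely, these facts hold for all $R_0$ at once. So we may choose $R_0$ depending on the path, and the ratio of consecutive good integers tends to $1$.

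Since $y-W$ is Lipschitz, the paths $y_{n+\cdot}-y_n$ with $n$ good lie in a fixed compact subset of $C[0,1]$. For $R_0$ large enough, (17) then gives
$$h_n\le|u_t|\le Rh_n\quad\text{for }t\in[n,n+1]$$
and all large good $n$. Here $R$ does not depend on $n$, and $h_n\asymp\pi_n^\beta=e^{-\nu n+o(n)}$.

**Step 3: the determinant.** We apply Lemma 6.2 on $[n,n+1]$, with $n$ large and good. Let $j$ be the inner level nearest to $k$. By Lemma 6.1 and (15),
$$a_k\ge h_n^{|k-j|}x_j(n)=e^{-b_k(\nu)n+o(n)} .$$
This proves (18) along the times $n+1$.

Since $\mathrm{Tr}K=0$, we have $\det T_t=1$, and hence
$$\log\det\tilde\rho_t=\log\det\sigma_t-2\mu t\,\mathrm{Tr}L^2+o(t).$$
The function $\det\sigma_t$ is non-decreasing, and for each large $t$ there is a good $n\le t-1$ with $t-n=o(t)$. So (18) holds.

**Step 4: perfect detection.** Now $\kappa=0$ and $\mu=g^2=M$. We have $\tilde\rho_t=A_t\rho_0A_t^*$ with $\rho_0>0$. For $1\le r\le N$, it follows that
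$$\lambda_0(\tilde\rho_t)\cdots\lambda_{r-1}(\tilde\rho_t)\asymp\|\wedge^rA_t\|^2 .$$
Let $\gamma_r=M(d_0^2+\dots+d_{r-1}^2)$. As $\gamma_1=0$, it suffices to show that $t^{-1}\log\|\wedge^rA_t\|\to-\gamma_r$.

Put $\mathbf A(t)=\wedge^r(A_tA_{t_0}^{-1})$ and $\mathbf E(t,s)=\wedge^r(E_tE_s^{-1})$, and let $\mathbf K$ be the generator of the group $\wedge^re^{\theta K}$. By (2),
$$\mathbf A(t)=\mathbf E(t,t_0)+\int_{t_0}^tu_s\,\mathbf E(t,s)\mathbf K\mathbf A(s)\,ds.\tag{19}$$
The matrix $\mathbf E$ is diagonal, with entries indexed by sets of $r$ levels. Let $\mathcal I$ be a set of $r$ levels nearest to $\bar n$. For any small $\delta>0$, we can choose $t_0$ such that, for $t\ge s\ge t_0$,
$$e^{-\gamma_r(t-s)-\delta t}\le|\mathbf E_{\mathcal I,\mathcal I}(t,s)|\le\|\mathbf E(t,s)\|\le e^{-\gamma_r(t-s)+\delta t},\qquad\|\mathbf K\|\int_{t_0}^\infty|u_s|e^{2\delta s}ds\le\frac14 .$$
Taking suprema in (19), as in Lemma 6.1, gives $\|\mathbf A(t)\|\le\frac43e^{-\gamma_r(t-t_0)+\delta t}$. Inserting this bound in the $(\mathcal I,\mathcal I)$ entry of (19) gives
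$$\Big|\frac{\mathbf A_{\mathcal I,\mathcal I}(t)}{\mathbf E_{\mathcal I,\mathcal I}(t,t_0)}-1\Big|\le\frac13 .$$
The upper and lower limits of $t^{-1}\log\|\wedge^rA_t\|$ are thus within $\delta$ of $-\gamma_r$. Letting $\delta\to0$ finishes the proof. $\square$

**Remark 6.4.** Let $\alpha>0$. The following two families from [9] satisfy (17). For them $\Omega_{\exp}$ has probability one in the cases indicated, so Theorem 6.3 then holds almost surely.

- The law $u=\alpha(1-\rho_{\bar n,\bar n})^\beta$, with $\bar n\in\{0,2J\}$ and $\beta>1/2$. For $\eta<1$, almost sure exponential convergence from every initial state is given by [9, Theorem 6.3].
- The law $u=\alpha P^\beta$, with any $\bar n$ and $\beta$ a positive integer. Almost sure exponential convergence from every $\rho_0>0$ is given by [9, Theorem 6.4]. For $\eta<1$, Corollary 4.3 and the Markov property extend it to every initial state, as anticipated in [9, Remark 6.6].

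**Remark 6.5.** If $\beta\ge d_k-\frac12$, the rate in (i) is $-2\eta Md_k^2$, which is the rate of the corresponding population without control (compare [3]). If $\beta<d_k-\frac12$, the eigenvalue is sustained by the control, and its rate does not converge to the one in (ii) as $\eta\uparrow1$.

## 7 The three-level system

We illustrate the results for $J=1$, $\bar n=0$ and $u=\alpha(1-\mathrm{Tr}(J_z\rho))$ with $\alpha>0$. For $\eta\in(0,1)$, Theorems 5.2 and 5.4 give the following behavior in law as $t\downarrow0$.

| Initial state | $\lambda_1(\rho_t)$ | $\lambda_2(\rho_t)$ |
|---|---|---|
| pure, no zero coordinate | order $t$ | order $t^2$ |
| $\boldsymbol\rho_1$ | $\frac13\kappa\alpha^2t^3$ | $\kappa\alpha^2\big(\frac\kappa{12}+\eta M\Xi\big)t^4$ |
| $\boldsymbol\rho_2$ | $\frac23\kappa\alpha^2t^3$ | $\frac29\kappa^2\alpha^4t^6$ |

In all three cases, the almost sure exponential rates of $\lambda_1$ and $\lambda_2$ as $t\to\infty$ are $-2\eta M$ and $-6\eta M$. For $\eta=1$ and $\rho_0>0$, they are $-2M$ and $-8M$.

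## 8 Conclusion and perspectives

We have described how a trajectory of an angular momentum system leaves the boundary of the state space and how it returns to it. For imperfect detection, the state has full rank as soon as the control has acted. For a feedback of finite order, its eigenvalues appear with the exponents (8), which do not depend on the size of the control. For a feedback of power type $\beta>1/2$, Theorem 6.3 gives their decay rates along exponentially converging trajectories.

Two extensions are left open. The first concerns feedback laws containing a term linear in the coherences, as allowed in [9, Theorem 6.3]. These do not satisfy (17), and our large-time result does not cover them. The second is to find the small-time exponents for several measurement channels, when some are detected perfectly and others are not.
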